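# The Multi-layer Information Bottleneck on Trees: A Product Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the multi-layer information bottleneck (IB) problem on a tree. Each node re-encodes the index of its parent and must remain relevant to a hidden variable that depends on a subspace of a Gaussian source. Every path of the tree, taken alone, is successively refinable. We determine the rate-relevance region of the whole tree, at all rates and for any number of layers, in the limit where each node serves a rich family of much smaller subspaces. Up to time sharing, the fractions of variance retained by successive layers multiply. Hence no joint design improves on letting each layer quantize the output of the previous one. The converse rests on a conditional central limit theorem whose error per symbol does not depend on the blocklength. For two layers and any finite set of distinct scalar tasks, we also give an exact condition for successive refinability. It can fail with two tasks in the plane.

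## I. Introduction

A learned representation rarely serves one task. The early layers of a network are shared, and later layers compress their output in different ways for different purposes. The same happens in a hierarchical communication network whose users care about different features of a source. A basic question is whether this repeated compression must lose information, or whether codes designed together can avoid the loss.

The IB method [1] measures a representation by its rate and by its mutual information with a hidden variable. It was proposed as a benchmark for the layers of a deep network in [2]. Yang, Piantanida and Gündüz [3] characterized the rate-relevance region of a chain of encoders with a different hidden variable at each layer. They showed that their Gaussian model is successively refinable in the sense of [4], so that all layers can be optimal at once. Refinement along a chain is also studied in [5]–[7]. Stiles and Wornell [8] study one rate-limited representation shared by several linear Gaussian tasks.

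Repeated compression has also been studied for computing sums in networks, where each node adds an observation of its own. Cuff, Su and El Gamal [9] compare forwarding with recompression. Yang, Grover and Kar [10] give bounds that meet as the distortion tends to zero. At a fixed rate, the difficulty is that a node must compress a codeword, and a suitably designed codeword may be much easier to compress than a Gaussian vector.

In this work, we replace the chain of [3] by a tree. Let $\theta(R)=1-e^{-2R}$ be the fraction of a Gaussian variance that can be described with $R$ nats per coordinate. The single-letter conditions for a chain, applied to the tree, allow layer $l$ to retain the fraction $\min_{j\le l}\theta(R_j)$. Our main result shows that, when the tasks are diverse, the correct fraction up to time sharing is

$$\prod_{j\le l}\theta(R_j).$$

In particular, at a fixed rate per coordinate, the best relevance at depth $L$ decays as $1/\log L$, whereas on a chain it does not decay. This characterization is asymptotic in the diversity of the tasks, with an explicit error term. Our second result is exact in every dimension and decides when a two-layer tree with scalar tasks is successively refinable. It is related to multiple description coding with no excess marginal rate [11]. A time-shared product of two factors also appears, for a different problem, in [12].

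The main tool is a central limit theorem for projections. Reeves [13] proved conditional central limit theorems for i.i.d. Gaussian projections of a vector, which were applied to posterior distributions in [14]. Here the *same* projection acts on all $n$ letters of an arbitrarily dependent block, and $n$ tends to infinity first. The proof borrows the idea of weakening correlations by a little side information [14], [15], and the use of rotations to detect Gaussianity [16].

Section II gives the model and the main result. Section III treats successive refinability, Section IV contains examples, and Section V concludes. The theorems are proved in the Appendices.

## II. Problem Formulation

Logarithms are natural. A random vector or matrix is *standard* if its entries are i.i.d. $\mathcal N(0,1)$. A *frame* is a matrix with orthonormal rows. We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $\|U\|_2=(\mathbb E\|U\|^2)^{1/2}$.

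Fix dimensions $d_1\ge\dots\ge d_L\ge1$. For $l=2,\dots,L$, fix a finite nonempty set $\mathcal A_l$ of $d_l\times d_{l-1}$ frames. Layer 1 consists of the root. The nodes of layer $l$ are the tuples $v=(A_2,\dots,A_l)$ with $A_j\in\mathcal A_j$, and the parent of a node is obtained by deleting its last entry.

The source $X$ is a standard $d_1\times n$ matrix whose columns are the $n$ source letters. The hidden variable of a node $v$ in layer $l$ is

$$Y_v=\sqrt{\gamma_l}\,X_v+\sqrt{1-\gamma_l}\,N_v,\qquad X_v=A_l\cdots A_2X,$$

where $0<\gamma_l<1$, and $N_v$ is standard and independent of $X$.

In an $(n,R_1,\dots,R_L)$ *code*, the index of the root is a function of $X$, and every other index $Z_v$ is a function of the index of its parent. An index in layer $l$ takes at most $e^{nd_lR_l}$ values. All encoders are designed with knowledge of the whole tree.

**Definition 1.** A nonnegative tuple $(R_1,\dots,R_L,\mu_1,\dots,\mu_L)$ is *achievable* if, for each $\epsilon>0$ and all large $n$, some code satisfies

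$$I(Y_v;Z_v)\ge nd_l(\mu_l-\epsilon)$$

for every $l$ and every node $v$ of layer $l$. The *rate-relevance region* $\mathcal R$ is the closure of the set of achievable tuples.

**Definition 2.** The tree is *$(\kappa,\eta)$-diverse* if, for $l=2,\dots,L$, we have $d_l\le\kappa d_{l-1}$ and every $d_l\times d_{l-1}$ frame is within $\eta$ of $\mathcal A_l$ in operator norm.

Let $\psi_l(s)=-\frac12\log(1-\gamma_ls)$. Let $\mathcal R^*$ be the closed convex hull of the nonnegative tuples that satisfy

$$\mu_l\le\psi_l\big(\theta(R_1)\theta(R_2)\cdots\theta(R_l)\big),\qquad l=1,\dots,L. \tag{1}$$

**Theorem 1.** *For every tree, $\mathcal R^*\subseteq\mathcal R$. If the tree is $(\kappa,\eta)$-diverse, then every tuple in $\mathcal R$ is within $\ell_\infty$ distance*

$$c\,(\kappa^{1/30}+\eta)$$

*of $\mathcal R^*$, where $c$ depends only on $L$, $\max_l\gamma_l$ and $\max_lR_l$.*

*Proof.* See Appendices A and B. ∎

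The exponent has not been optimized. The converse uses the following theorem, in which $\lesssim$ hides an absolute constant. It says that, given a little side information, a random projection of any random matrix is nearly Gaussian. No relation between $n$ and $d$ is required.

**Theorem 2.** *Let $0<\varepsilon\le\frac12$ and $1\le m\le\varepsilon^{28}d$. Let $(J,M,\Lambda)$ be jointly distributed, where $M$ is $d\times n$ and $\Lambda\succeq0$ is $n\times n$. Suppose that $M$ and $\Lambda$ have finite moments of all orders, and that*

$$\|M\|_2^2/d+\mathbb E\operatorname{tr}\Lambda\le n,\qquad \|\Lambda\|_2^2\le n\varepsilon^{-4}.$$

*Then there is a function $V$ of $(M,\Lambda)$ and independent randomness with the following properties. Put*

$$\bar M=\mathbb E[M|J,V],\quad \Sigma=\tfrac1d\mathbb E[(M-\bar M)^T(M-\bar M)|J,V],\quad D=\mathbb E[\Lambda|J,V].$$

1. *$I(M,\Lambda;V|J)\lesssim\varepsilon^2dn$ and $\|\Sigma\|_2^2\le n\varepsilon^{-4}$.*
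2. *Let $A$ be a uniformly random $m\times d$ frame and $\zeta$ a standard $m\times n$ matrix, independent of each other and of $(J,M,\Lambda,V)$. On an extended probability space, there is a standard $\xi$ independent of $(J,V,A)$ such that*
$$\big\|A(M-\bar M)+\zeta\Lambda^{1/2}-\xi(\Sigma+D)^{1/2}\big\|_2\lesssim\varepsilon\sqrt{mn}.$$

*Proof.* See Appendix C. ∎

## III. Successive Refinability on Trees

For a node of layer $l$ with direct access to the source, the optimal relevance at rate $R_l$ is $\psi_l(\theta(R_l))$ [17], [3].

**Definition 3.** The source is *successively refinable* on the tree at rates $R_1,\dots,R_L$ if the tuple with $\mu_l=\psi_l(\theta(R_l))$ for all $l$ belongs to $\mathcal R$.

Suppose that $R_1\ge\dots\ge R_L$. Then every single path is refinable: choose a basis adapted to its nested subspaces and use a scalar Gaussian refinement code on each coordinate. Moreover, the optimal test channels of all the nodes can be arranged in a Markov tree. It suffices to apply $A_l$ to the auxiliary variable of the parent and add Gaussian noise.

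Thus the direct analogue of the Markov condition in [3, Theorem 2] holds whenever the rates are ordered. The actual condition is stronger.

**Theorem 3.** *Let $L=2$, $d_2=1$ and $\mathcal A_2=\{a_1^T,\dots,a_p^T\}$, where no two of the unit vectors $a_j$ are parallel. The source is successively refinable at rates $R_1,R_2>0$ if and only if*

$$(e^{2R_2}-1)\sum_{j=1}^pa_ja_j^T\preceq(e^{2R_1}-1)I. \tag{2}$$

*Proof.* See Appendix D. ∎

The reason is that optimal codes for distinct scalar tasks have uncorrelated quantization noises, however similar the tasks are. The precisions of the leaves therefore add, and the root must supply their sum.

## IV. Examples

### A. An Optimal First Layer

Take $L=2$ and a tuple of $\mathcal R^*$ with $\mu_1=\psi_1(\theta(R_1))$. Strict concavity of $\psi_1\circ\theta$ rules out time sharing between different first-layer rates. Since $r\mapsto\psi_2(\theta(R_1)\theta(r))$ is concave, the largest $\mu_2$ is $\psi_2(\theta(R_1)\theta(R_2))$.

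With one bit per coordinate in each layer, the second layer retains $9/16$ of the variance. On a chain it retains $3/4$.

### B. Many Layers

**Lemma 1.** *Fix $R>0$ and the value of $\gamma_L$, and write $\psi=\psi_L$. The largest $\mu_L$ in $\mathcal R^*$ with $R_1=\dots=R_L=R$ is*

$$(1+o(1))\,\frac{2R\,\psi(1)}{\log L},\qquad L\to\infty.$$

*Proof.* Consider time sharing between rate vectors $(r_1,\dots,r_L)$, and let $\bar r$ be the mean of the entries. Then $\mathbb E\bar r\le R$. Concavity of $\log\theta$ gives

$$\prod_l\theta(r_l)\le\theta(\bar r)^L\le\exp(-Le^{-2\bar r}).$$

The right side is at most $e^{-\log^2L}$ unless $2\bar r>\log L-2\log\log L$. Markov's inequality and $\psi(s)\le s\psi(1)$ give the upper bound.

For the lower bound, let all layers use rate $r=\frac12(\log L+\log\log L)$ on the same fraction $R/r$ of the letters. Then $\theta(r)^L\to1$. ∎

### C. A Counterexample in the Plane

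Let $d_1=2$, and take two scalar tasks at an angle $\alpha\in(0,\pi/2]$. Condition (2) becomes

$$e^{2R_1}-1\ge(1+\cos\alpha)(e^{2R_2}-1).$$

At equal rates, the source is therefore refinable only for orthogonal tasks. The penalty persists as $\alpha\to0$, although identical tasks can share an index. With $p\ge2$ equally spaced lines, the factor $1+\cos\alpha$ is replaced by $p/2$, so the required root rate is unbounded.

## V. Conclusion

Successive refinability of the Gaussian IB problem does not survive branching. When the downstream tasks are diverse, the rate-relevance region is given by a product law, and layer-by-layer quantization with time sharing attains it. We have not determined the full region at a fixed ratio $d_{l+1}/d_l$. We also do not know whether polynomially many tasks per node suffice for the product law.

## Appendix A: Achievability of Theorem 1

We use random spherical codes, whose error acts like Gaussian noise [18].

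**Code generation.** Give each node of layer $l$ its own $\lfloor e^{nd_lR_l}\rfloor$ independent codewords, uniform on the sphere of radius $\sqrt{nd_l}$ in $\mathbb R^{d_l\times n}$.

**Encoding.** The input $Q_v$ of the root is $X$. The input of any other node is $A_l$ times the codeword of its parent. The node outputs the index of the codeword $U_v$ with the largest inner product with $Q_v$.

**Relevance.** By rotation invariance,

$$U_v=\sqrt{nd_l}\,\Big(c_vQ_v/\|Q_v\|+\sqrt{1-c_v^2}\,\omega_v\Big).$$

Given the source and the codebooks of the ancestors, $\omega_v$ is a uniform unit vector orthogonal to $Q_v$. The usual spherical cap estimate gives $c_v\to\sqrt{\theta(R_l)}$ in probability.

Let $s_l=\prod_{j\le l}\theta(R_j)$. Induction on $l$ and the law of large numbers give

$$U_vU_v^T/n\to I,\qquad U_vX_v^T/n\to\sqrt{s_l}\,I$$

in probability. By uniform integrability, $\|X_v-\sqrt{s_l}U_v\|^2/(nd_l)\to1-s_l$ in $L^1$. The tree is finite, so some deterministic sequence of codebooks attains these distortions at all nodes.

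Then $Y_v$ can be estimated from $Z_v$ with mean square error $1-\gamma_ls_l+o(1)$ per entry. The maximum entropy bound shows that (1) is achievable, and time sharing gives $\mathcal R^*$. ∎

## Appendix B: Converse of Theorem 1

### Preliminaries

In (F1)–(F4), $U$ is arbitrary side information, and $N$ is standard and independent of $U$ and the signals. All signals have finite moments of all orders. This justifies differentiating under expectations, since the derivatives are polynomials in the signals, the noise and posterior moments.

**(F1)** For $y=x+N$, Stam's inequality in matrix form [19] and concavity of $\log\det$ give

$$h(y|U)\ge h(N)-\tfrac12\log\det\big(I-\mathbb E\operatorname{Cov}(N|y,U)\big).$$

The matrix on the right is the averaged Fisher information of $y$ given $U$.

**(F2)** By Talagrand's inequality [20], any $(S,U)$ can be coupled with a standard $\xi$ independent of $U$ so that

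$$\|S-\xi\|_2^2\le2\,\mathbb E\,\mathrm{KL}(P_{S|U}\|P_\xi).$$

**(F3)** Let $y=Q_sx+N$ and $C=\operatorname{Cov}(x|y,U)$. Then [21]

$$\frac{d}{ds}\mathbb EC=-\mathbb E\Big[C\,\frac{d(Q_s^TQ_s)}{ds}\,C\Big].$$

**(F4)** We have the following form of the continuity of entropy (compare [22]):

$$|h(x+N|U)-h(x'+N|U)|\le\|N\|_2\,\|x-x'\|_2.$$

Indeed, let $y_s=x+s(x'-x)+N$. Its score is $-\mathbb E[N|y_s,U]$, so the derivative of $h(y_s|U)$ is $\mathbb E\langle\mathbb E[N|y_s,U],x'-x\rangle$. Now apply Cauchy–Schwarz.

We also need a known extremal property [23], [24], and include its short proof.

**Lemma 2.** *Suppose that $h(x|U)$ is finite and $\mathbb E\operatorname{Cov}(x|U)\preceq D$. Let $y=F^Tx+Q^{1/2}N$ with $Q\succ0$. There is a matrix $0\prec D'\preceq D$ such that*

$$h(x|U)\le\tfrac12\log\det(2\pi eD'),\qquad h(y|U)=\tfrac12\log\det\big(2\pi e(Q+F^TD'F)\big).$$

*Proof.* Let $\Psi=FQ^{-1}F^T$ and $C=\mathbb E\operatorname{Cov}(x|y,U)\succ0$. Linear estimation gives $C\preceq(D^{-1}+\Psi)^{-1}$, so $D_0=(C^{-1}-\Psi)^{-1}$ satisfies $0\prec D_0\preceq D$. By (F1) and maximum entropy,

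$$\tfrac12\log\det(I+D_0\Psi)\le I(x;y|U)\le\tfrac12\log\det(I+D\Psi).$$

Let $D'$ be the first point on the segment from $D_0$ to $D$ with $I(x;y|U)=\frac12\log\det(I+D'\Psi)$. This gives the second claim. The first follows from

$$h(x|U)\le I(x;y|U)+\tfrac12\log\det(2\pi eC)$$

and $C\preceq(D'^{-1}+\Psi)^{-1}$. ∎

### The inductive statement

Set $\varepsilon=(2\kappa)^{1/30}$. We may assume $\varepsilon\le\frac12$, since otherwise the theorem holds by enlarging $c$. Constants in $O(\cdot)$ depend only on $L$, $\max\gamma_l$ and $\max R_l$.

Fix weights $w_l,\lambda_l\ge0$ of total sum at most one. On $[0,1]$, define $\phi_{L+1}=0$ and

$$\phi_l(s)=\sup_{r\ge0}\big[w_l\psi_l(s\theta(r))+\phi_{l+1}(s\theta(r))-\lambda_lr\big].$$

These functions are convex and nondecreasing. Also, $\phi_1(1)$ is the supremum of $\sum_l(w_l\mu_l-\lambda_lR_l)$ over $\mathcal R^*$.

Consider the following problem starting at layer $l$.

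- $X_l$ is a standard $d_l\times n$ matrix, with any joint law with $Z_l$.
- $A_{l+1},\dots,A_L$ are independent uniform frames, independent of $(X_l,Z_l)$.
- For $j>l$, $X_j=A_jX_{j-1}$, and $Z_j$ is a function of $(Z_{j-1},A_{l+1},\dots,A_j)$.
- Each $Z_j$ takes at most $e^{nd_jR_j}$ values.
- For a fixed $n\times n$ matrix $F$ with $\|F\|_{\rm op}\le1$ and independent standard noise,
$$Y_j=\sqrt{\gamma_j}X_jF+N_j(I-\gamma_jF^TF)^{1/2}.$$

We prove by downward induction on $l$ that

$$\sum_{j\ge l}\Big[\frac{w_j}{d_j}I(Y_j;Z_j|A_{l+1},\dots,A_j)-n\lambda_jR_j\Big]\le\operatorname{tr}\phi_l(F^TF)+O(\varepsilon n). \tag{3}$$

First let $l<L$. Write $X,Z,d,m$ for $X_l,Z_l,d_l,d_{l+1}$, and write $Z_{l+1}=f(Z,A)$. For $m\times n$ matrices, $P\approx P'$ means $\|P-P'\|_2=O(\varepsilon\sqrt{mn})$.

**Step 1: The estimation error.** Apply Theorem 2 to $(Z,X,0)$, and let $\tilde Z=(Z,V)$. Put

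$$M=\mathbb E[X|\tilde Z],\qquad\Lambda=\tfrac1d\mathbb E[(X-M)^T(X-M)|\tilde Z].$$

Then $I(X;\tilde Z)\le dn(R_l+O(\varepsilon^2))$ and $\|\Lambda\|_2^2\le n\varepsilon^{-4}$. Moreover,

$$AX\approx AM+\zeta\Lambda^{1/2} \tag{4}$$

for a standard $\zeta$ independent of $(\tilde Z,A)$.

**Step 2: The estimate.** Let $q=\lceil\varepsilon^{-2}\rceil$, so that $qm\le\varepsilon^{28}d$. Apply Theorem 2 with $qm$ rows, $2n$ columns and constant $J$ to the matrices $[M\ \ 0]$ and $\operatorname{diag}(0,\Lambda)$. Call the resulting side information $W$. Then $X-\tilde Z-W$ is a Markov chain, and $I(X;W)=O(\varepsilon^2dn)$. Put

$$\bar M=\mathbb E[M|W],\quad\Sigma=\tfrac1d\mathbb E[(M-\bar M)^T(M-\bar M)|W],\quad D=\mathbb E[\Lambda|W].$$

Given $W$, the matrix $X$ has mean $\bar M$ and average row covariance $\Omega=\Sigma+D\succ0$. By maximum entropy,

$$2I(X;W)\ge\|\bar M\|_2^2+d\,\mathbb E[\operatorname{tr}\Omega-n-\log\det\Omega].$$

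Since $x-1-\log x\ge(\sqrt x-1)^2$, it follows that

$$\|\bar M\|_2=O(\varepsilon\sqrt{dn}),\qquad\|\Omega^{1/2}-I\|_2=O(\varepsilon\sqrt n). \tag{5}$$

Split the coupling of Theorem 2 into $q$ blocks of $m$ rows. We obtain uniform frames $A^{(i)}$ and standard matrices $\zeta^{(i)},\xi_1^{(i)},\xi_2^{(i)}$ such that

$$\frac1q\sum_i\Big(\|A^{(i)}(M-\bar M)-\xi_1^{(i)}\Sigma^{1/2}\|_2^2+\|\zeta^{(i)}\Lambda^{1/2}-\xi_2^{(i)}D^{1/2}\|_2^2\Big)=O(\varepsilon^2mn).$$

The $2q$ matrices $\xi_1^{(i)},\xi_2^{(i)}$ are independent of each other and jointly independent of $W$ and the frames.

Choose $i$ so that the first error is $O(\varepsilon^2mn)$. Set $A=A^{(i)}$, $X^*=\xi_1^{(i)}$ and $Z_{l+1}=f(Z,A)$. Independence of the blocks gives

$$\sum_{i'}I(\xi_2^{(i')};Z_{l+1}|W,A,X^*)\le mnR_{l+1}.$$

Hence, for some $i'$, both the corresponding information term and the second error are $O(\varepsilon^2mn)$. By (F2), $\xi_2^{(i')}\approx\xi$ for a standard $\xi$ independent of $(W,A,X^*,Z_{l+1})$.

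The triple $(\tilde Z,A,\zeta^{(i')})$ has the same law as $(\tilde Z,A,\zeta)$ in (4). We glue the two couplings along this triple. This preserves the law of $(X,\tilde Z,W,A)$.

Let $K=\Sigma^{1/2}\Omega^{-1/2}$ and $K'=D^{1/2}\Omega^{-1/2}$. Then $K^TK+K'^TK'=I$, so $X^*K+\xi_2^{(i')}K'$ is standard given $W$. Equations (4) and (5) now yield

$$AX\approx(X^*K+\xi_2^{(i')}K')\,\Omega^{1/2}\approx X^*K+\xi K'. \tag{6}$$

**Step 3: The later layers.** Take the later frames and noises independent of everything constructed so far. For $j>l$, define $Y_j^\circ$ in the same way as $Y_j$, with $X^*K+\xi K'$ in place of $AX$.

Both $Y_j$ and $Y_j^\circ$ are standard given the frames. Independent uniform frames preserve mean square error per entry. Thus (6) and (F4), applied after whitening the noise, show that this replacement changes the $j$th mutual information by $O(\varepsilon d_jn)$. Since $Y_j^\circ$ is independent of $W$ given the frames, conditioning on $W$ can only increase that information.

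Now fix $(W,A)$. The matrix $X^*$ is standard, and the term containing $\xi$ merges with the noise of $Y_j^\circ$. The merged noise is independent of $(X^*,Z_{l+1})$ and of the later frames. Its rows are independent Gaussian vectors with covariance $I-\gamma_j(KF)^T(KF)$.

We therefore have a problem starting at layer $l+1$, with source $X^*$ and matrix $KF$. By induction, the terms $j>l$ of (3) sum to at most

$$\mathbb E\operatorname{tr}\phi_{l+1}(F^TK^TKF)+O(\varepsilon n). \tag{7}$$

**Step 4: The current layer.** This step also proves the base case $l=L$. There we take $W$ constant, $\tilde Z=Z$, $D=\Omega=I$ and $K=0$.

Condition on a value of $W$. Let $x_i$ and $y_i$ be the transposed rows of $X$ and $Y_l$. For an independent uniform row index $i$, let $U=(\tilde Z,x_1,\dots,x_{i-1},i)$. Then

$$h(X|\tilde Z)=d\,h(x_i|U),\quad h(Y_l|\tilde Z)\ge d\,h(y_i|U),\quad\mathbb E\operatorname{Cov}(x_i|U)\preceq D.$$

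Apply Lemma 2 and average over $W$. We obtain a $W$-measurable matrix $0\prec D'\preceq D$ with

$$\frac{I(X;\tilde Z)}d\ge-\tfrac12\mathbb E\log\det D',\qquad\frac{I(Y_l;Z)}d\le-\tfrac12\mathbb E\log\det\big(I-\gamma_lF^T(I-D')F\big).$$

Let $\Theta=I-\Omega^{-1/2}D'\Omega^{-1/2}$, so that $K^TK\preceq\Theta\prec I$. Since $\mathbb E\operatorname{tr}\Omega\le n$, we have $\mathbb E\log\det\Omega\le0$. Hence

$$nR_l\ge-\tfrac12\mathbb E\log\det(I-\Theta)-O(\varepsilon n). \tag{8}$$

The nuclear norm of $D'-(I-\Theta)$ is at most $\|\Omega^{1/2}-I\|(\|\Omega^{1/2}\|+\sqrt n)$, which has mean $O(\varepsilon n)$ by (5). On matrices $\succeq(1-\gamma_l)I$, the function $\log\det$ is $(1-\gamma_l)^{-1}$-Lipschitz in nuclear norm. Therefore

$$I(Y_l;Z)/d\le\mathbb E\operatorname{tr}\psi_l(F^T\Theta F)+O(\varepsilon n). \tag{9}$$

Let $g=w_l\psi_l+\phi_{l+1}$. By (7)–(9) and $K^TK\preceq\Theta$, the left side of (3) is at most

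$$\mathbb E\Big[\operatorname{tr}g(F^T\Theta F)+\tfrac{\lambda_l}2\log\det(I-\Theta)\Big]+O(\varepsilon n).$$

Let $s_i$ and $\theta_i$ be the eigenvalues of $F^TF$ and $\Theta$ in decreasing order. By Horn's inequality [25, Sec. 3.3], the eigenvalues of $F^T\Theta F$ are weakly majorized by $(s_i\theta_i)_i$. Since $g$ is convex and nondecreasing, the bracket is at most

$$\sum_i\Big[g(s_i\theta_i)+\tfrac{\lambda_l}2\log(1-\theta_i)\Big]\le\sum_i\phi_l(s_i).$$

This proves (3).

**Step 5: Finite trees.** Take a code for a $(\kappa,\eta)$-diverse tree. Draw uniform frames, round each to a nearest member of $\mathcal A_l$, and use the indices along the resulting path. Rounding changes each product of frames by at most $L\eta$ in operator norm. By (F4), it changes the relevance per entry by $O(\eta)$.

Thus (3), with $l=1$ and $F=I$, shows that every tuple of $\mathcal R$ satisfies

$$\sum_l(w_l\mu_l-\lambda_lR_l)\le\phi_1(1)+O(\varepsilon+\eta),$$

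uniformly in the weights. The set $\mathcal R^*$ is closed, convex, and stable under raising rates and lowering relevances. The separation theorem gives the stated $\ell_\infty$ bound. ∎

## Appendix C: Proof of Theorem 2

**Side information.** Let $T=\varepsilon^{-2}$, $\Delta=\varepsilon^4$ and $k_0=\lceil\varepsilon^4d\rceil$. Then $\varepsilon^{-24}m\le k_0\le2\varepsilon^4d$.

Take independent $a_j\sim\mathcal N(0,I_d/d)$, standard vectors $\zeta_j,N_j\in\mathbb R^n$, and a standard $d\times n$ matrix $N_0$, all independent of $(J,M,\Lambda)$. For $\delta\in[0,\Delta]$ and $t\in[T,2T]$, put

$$S_0=\sqrt\delta M+N_0,\qquad P_j=M^Ta_j+\Lambda^{1/2}\zeta_j,\qquad S_j=\sqrt tP_j+N_j.$$

Let $\mathcal F_k=(J,S_0,(a_j,S_j)_{1\le j\le k})$. We will draw $(\delta,t,k)$ independently and uniformly from

$$[0,\Delta]\times[T,2T]\times\{k_0,\dots,2k_0-1\},$$

and take $V=(\delta,t,k,S_0,(a_j,S_j)_{1\le j\le k})$. The Gaussian capacity bound gives

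$$I(M,\Lambda;V|J)\le dn\Delta/2+2k_0nT\lesssim\varepsilon^2dn.$$

Until Step 4, fix $\delta$, $t$ and $k\ge2$. Let $\bar M_k,\Sigma_k,D_k$ be defined as in the theorem, with conditioning on $\mathcal F_k$. Put $\Gamma_k=\Sigma_k+D_k$ and $B_k=I+t\Gamma_k$. Then

$$\mathbb E[\Gamma_{k+1}|\mathcal F_k]\preceq\Gamma_k,\qquad\mathbb E\operatorname{tr}\Gamma_k\le n.$$

Given $\mathcal F_k$, the vector $S_{k+1}-\sqrt t\bar M_k^Ta_{k+1}$ has mean zero and covariance $B_k$. We aim to bound the entropy deficit

$$g_k=\tfrac12\mathbb E\log\det(2\pi eB_k)-h(S_{k+1}|\mathcal F_k,a_{k+1}).$$

For $1\le i,j\le k$, define

$$H_k^{ij}=\operatorname{Cov}(N_i,N_j|\mathcal F_k)=t\operatorname{Cov}(P_i,P_j|\mathcal F_k).$$

Also let $\hat N_k=\mathbb E[N_1|\mathcal F_k]$, and set

$$\alpha_k=\|H_k^{12}\|_2,\qquad\beta_k=\|\hat N_{k+1}-\hat N_k\|_2.$$

**Step 1: The posterior covariance barely depends on its own noise.** Rotate the two Gaussian vectors $(a_1,\zeta_1,N_1)$ and $(a_2,\zeta_2,N_2)$ into their normalized sum and difference. This preserves the joint law and the information in $\mathcal F_k$. Hence

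$$\tfrac12(H_k^{11}-H_k^{22}+H_k^{21}-H_k^{12})$$

has the law of $H_k^{12}$. Taking its symmetric part gives

$$\|H_k^{11}-H_k^{22}\|_2\le2\alpha_k. \tag{10}$$

Let $\pi$ be the density of $(S_1,\dots,S_k)$ given $(J,S_0,a_1,\dots,a_k)$. Hold all underlying variables except $N_1,N_2$ fixed, and set

$$\Phi(N_1,N_2)=\log\pi(S_1,\dots,S_k)+\tfrac12(\|N_1\|^2+\|N_2\|^2).$$

Differentiating the Gaussian mixture gives $\nabla_i\nabla_j\Phi=H_k^{ij}$ for $i,j\in\{1,2\}$. The first and second derivatives are square integrable, so we may expand $\Phi$ in Hermite polynomials.

Let $e_{pq}$ be the squared $L^2$ norm of the component of degree $p$ in $N_1$ and degree $q$ in $N_2$, averaged over the variables held fixed. This component contributes

$$p(p-1)e_{pq},\qquad q(q-1)e_{pq},\qquad pq\,e_{pq}$$

to the squared norms of $H_k^{11}$, $H_k^{22}$ and $H_k^{12}$, respectively. In particular, $\alpha_k^2=\sum pq\,e_{pq}$.

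Let $\Pi_+$ project onto the degrees with $q\ge p\ge1$, and let $\Pi_-$ project onto those with $p>q$. Then

$$\|\Pi_+H_k^{11}\|_2^2=\sum_{q\ge p\ge1}(p+2)(p+1)e_{p+2,q}\le2\alpha_k^2,$$

$$\|\Pi_-H_k^{22}\|_2^2=\sum_{p>q}(q+2)(q+1)e_{p,q+2}\le\alpha_k^2.$$

By (10), $\|\Pi_-H_k^{11}\|_2\le3\alpha_k$. Let $\mathbb E_1$ denote integration over $N_1$ alone. Since $\Pi_++\Pi_-=\mathrm{Id}-\mathbb E_1$, we conclude that

$$\|H_k^{11}-\mathbb E_1H_k^{11}\|_2\le4\alpha_k. \tag{11}$$

**Step 2: The next posterior covariance is nearly predictable.** We have $\nabla_1\hat N_k=I-H_k^{11}$. Gaussian integration by parts gives

$$I-\mathbb E_1H_k^{11}=\mathbb E_1[\hat N_kN_1^T].$$

By Bessel's inequality, $\|\mathbb E_1(H_{k+1}^{11}-H_k^{11})\|_2\le\beta_k$.

Write $H=H_{k+1}^{k+1,k+1}$ and $\bar H=\mathbb E[H|\mathcal F_k]$, and note that $0\preceq\bar H\preceq I$. Exchangeability, (10) and (11) give

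$$\|H-\bar H\|_2\le\|H-H_k^{11}\|_2\le6\alpha_{k+1}+4\alpha_k+\beta_k. \tag{12}$$

**Step 3: A rotation identity.** Write $P=P_{k+1}$ and $P'=P_{k+2}$. Put

$$P(s)=P\cos s+P'\sin s,\qquad P'(s)=-P\sin s+P'\cos s.$$

By rotation invariance,

$$\mathbb E\operatorname{tr}\operatorname{Cov}\big(P(s),P'(s)\,\big|\,\mathcal F_k,a_{k+1},a_{k+2},\sqrt tP(s)+N_{k+1}\big)$$

does not depend on $s$. At $s=0$, let $C$ and $C'$ be the conditional covariances of $P$ and $P'$, and let $C''$ be their conditional cross-covariance.

Differentiate at $s=0$. The two arguments of the covariance contribute $\mathbb E\operatorname{tr}(C'-C)$. By (F3), the changing observation contributes $-t\,\mathbb E\operatorname{tr}(CC'+C''C'')$. Therefore

$$\mathbb E\operatorname{tr}(C'-C)=t\,\mathbb E\operatorname{tr}(CC'+C''C'').$$

Here $tC=H$ and $\mathbb E[C'|\mathcal F_{k+1}]=\Gamma_{k+1}$, so

$$\mathbb E\operatorname{tr}[(I-H)B_{k+1}]\le n+t^2\|C''\|_2^2. \tag{13}$$

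By (F1), applied conditionally on $\mathcal F_k$, and by $\log x\le x-1$,

$$2g_k\le\mathbb E\log\det[(I-\bar H)B_k]\le\mathbb E\operatorname{tr}[(I-\bar H)B_k]-n.$$

Replacing $B_k$ by $B_{k+1}$ costs at most $t\,\mathbb E\operatorname{tr}(\Gamma_k-\Gamma_{k+1})$. This is because $I-\bar H$ is $\mathcal F_k$-measurable and lies between $0$ and $I$. Next replace $\bar H$ by $H$, and use $\mathbb E(H-\bar H)=0$ and (13). We obtain

$$2g_k\le t^2\|C''\|_2^2+t\|H-\bar H\|_2\|\Gamma_{k+1}\|_2+t\,\mathbb E\operatorname{tr}(\Gamma_k-\Gamma_{k+1}). \tag{14}$$

**Step 4: Averaging.** Three applications of (F3) give

$$-\partial_\delta\|M-\bar M_k\|_2^2=\|\operatorname{Cov}(\operatorname{vec}M|\mathcal F_k)\|_2^2\ge d\,\|\Sigma_k\|_2^2,$$

$$-\partial_t\,\mathbb E\operatorname{tr}\operatorname{Cov}(P_1|\mathcal F_k)\ge(k-1)\alpha_k^2/t^2,$$

$$-\partial_t\,\mathbb E\operatorname{tr}C'=(k+1)\|C''\|_2^2.$$

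The differentiated quantities are nonnegative and at most $dn$, $n/t$ and $n$, respectively. Write a bar for the average over $(\delta,t)$. For every $k\ge k_0$, integration gives

$$\overline{\|\Sigma_k\|_2^2}\le\frac n\Delta,\qquad\overline{\alpha_k^2}\lesssim\frac n{k_0},\qquad\overline{t^2\|C''\|_2^2}\lesssim\frac{Tn}{k_0}.$$

The first bound completes part 1 of the theorem. With the assumption on $\Lambda$, it also gives $\overline{\|\Gamma_k\|_2^2}\le4n/\Delta$.

Martingale orthogonality gives $\sum_k\beta_k^2\le n$, and the last term of (14) telescopes in $k$. Apply (12), (14) and Cauchy–Schwarz. For each fixed $j\ge0$, the average of $g_{k+j}$ over $(\delta,t,k)$ is

$$\lesssim\frac{Tn}{\sqrt{k_0\Delta}}\le\varepsilon^8n. \tag{15}$$

**Step 5: Coupling.** Let $G,\zeta,N$ have the rows $a_{k+j}^T,\zeta_{k+j}^T,N_{k+j}^T$ for $j=1,\dots,m$. Put

$$S=\Big(\sqrt t\,\big[G(M-\bar M_k)+\zeta\Lambda^{1/2}\big]+N\Big)B_k^{-1/2}.$$

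Then $\mathbb E[S^TS|\mathcal F_k]=mI$. By the chain rule, the expected divergence of the law of $S$ given $(\mathcal F_k,G)$ from the standard law equals

$$\sum_{j=0}^{m-1}\Big(g_{k+j}+\tfrac12\mathbb E\log\det B_k-\tfrac12\mathbb E\log\det B_{k+j}\Big).$$

We have $0\le\mathbb E\log\det B_k\le2Tn$. After averaging over $k$, each difference of log-determinants is therefore at most $2Tnm/k_0\le2\varepsilon^{22}n$.

From now on, expectations include $(\delta,t,k)$. By (15) and (F2), there is a standard $\xi$ independent of $(J,V,G)$ with $\|S-\xi\|_2^2\lesssim\varepsilon^8mn$.

Let $Q=B_k/t=\Sigma+D+I/t$, so that $\|Q\|_2^2\lesssim n\varepsilon^{-4}$. Split its spectrum at $\varepsilon^{-6}$. Below this level, use the coupling. Above it, use the conditional second moments of $S$ and $\xi$. This gives

$$\|(S-\xi)Q^{1/2}\|_2^2\le\varepsilon^{-6}\|S-\xi\|_2^2+4m\varepsilon^6\|Q\|_2^2\lesssim\varepsilon^2mn.$$

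Now $SQ^{1/2}=G(M-\bar M)+\zeta\Lambda^{1/2}+N/\sqrt t$. Removing $N/\sqrt t$ costs at most $\varepsilon\sqrt{mn}$. Replacing $\xi Q^{1/2}$ by $\xi(\Sigma+D)^{1/2}$ costs at most the same amount.

Finally, write $G=(GG^T)^{1/2}A$, where $A$ is a uniform frame independent of $GG^T$. Then

$$\|(G-A)(M-\bar M)\|_2^2\le n\|GG^T-I\|_2^2=\frac{nm(m+1)}d\lesssim\varepsilon^2mn.$$

This proves part 2. ∎

## Appendix D: Proof of Theorem 3

Write $d=d_1$, $\theta=\theta(R_2)$, and

$$B=(e^{2R_2}-1)\sum_ja_ja_j^T.$$

**Achievability.** For a source letter $x$, take the test channels

$$U_j=\sqrt{e^{2R_2}-1}\,a_j^Tx+N_j,\qquad U_0=\big((e^{2R_1}-1)I-B\big)^{1/2}x+N_0,$$

with independent standard noises. Then $\operatorname{Cov}(x|U_0,\dots,U_p)=e^{-2R_1}I$.

Use the Gaussian Berger–Tung scheme [26, Ch. 12], with all its encoders run at the root. For $j\ge1$, its $j$th codebook has rate arbitrarily close to $R_2$. All selected codewords can be recovered with high probability from bin indices of total rate arbitrarily close to

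$$I(x;U_0,\dots,U_p)=dR_1.$$

The scheme attains the distortions of the test channels.

The root outputs the bin indices. Leaf $j$ runs the decoder and outputs the index of the $j$th codeword. The resulting distortions are $e^{-2R_1}$ at the root and $e^{-2R_2}$ at the leaves. Maximum entropy gives the required relevances.

**Optimal relevance gives optimal distortion.** Let $x\in\mathbb R^\nu$ be standard, and let $y$ be its hidden variable with parameter $\gamma$. Suppose that an index $Z$ has rate at most $R+o(1)$ and relevance within $o(1)$ of the optimum at rate $R$. We use the single-crossing argument of [27].

Put $\sigma=e^{-2R}$ and $s_0=\gamma/(1-\gamma)$. Let $e(s)$ be the minimum mean square error per entry of $x$ given $(Z,\sqrt sx+N)$. By (F3), $e'\le-e^2$, so $1/e(s)-s$ is nondecreasing. The assumptions give

$$h(x|Z)\ge\tfrac\nu2\log(2\pi \mathrm e\sigma)-o(\nu),\qquad I(x;y|Z)\le\tfrac\nu2\log(1+s_0\sigma)+o(\nu).$$

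Subtracting and using maximum entropy, we get $e(s_0)\ge\sigma/(1+s_0\sigma)-o(1)$. Monotonicity then gives $e(s)\ge\sigma/(1+s\sigma)-o(1)$ uniformly on $[0,s_0]$.

The I-MMSE identity [27] states that $2I(x;y|Z)=\nu\int_0^{s_0}e(s)\,ds$. Hence

$$\delta e(\delta)\le\int_0^\delta e(s)\,ds\le\delta\sigma+o(1)$$

uniformly in $\delta\le s_0$. Let $\delta\to0$ slowly enough, and put $\tilde Z=(Z,\sqrt\delta x+N)$. The added observation carries $o(\nu)$ nats. With the Gaussian rate-distortion bound, we conclude that $\tilde Z$ has distortion $\sigma+o(1)$ and $I(x;\tilde Z)=\nu R+o(\nu)$.

**The quantization noises are uncorrelated.** Take a sequence of codes approaching successive refinement. Augment the root and every leaf as above, with independent noises. Put

$$x_j=X^Ta_j,\qquad u_j=\mathbb E[x_j|\tilde Z_j],\qquad\omega_j=u_j-\theta x_j.$$

Write $\langle u,v\rangle=\lim\mathbb E[u^Tv]/n$, along a subsequence on which all the limits below exist. Then

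$$\langle\omega_j,x_j\rangle=0,\qquad\langle\omega_j,\omega_j\rangle=\theta(1-\theta).$$

Since $I(X;\tilde Z_j)\le nR_2+o(n)$, we also have $I(X;\tilde Z_j|x_j)=o(n)$. By the rate-distortion bound, $\langle\omega_j,X^Tb\rangle=0$ for $b\perp a_j$, and hence for every $b$.

Fix $i\ne j$ and let $\rho=a_i^Ta_j$, so that $|\rho|<1$. In the spirit of Ozarow's converse [28], we condition on a noisy version of $x_i$, namely $x_j$. Estimating $x_j$ by $\rho u_i$ gives

$$I(x_j;\tilde Z_i)\ge-\tfrac n2\log(1-\theta\rho^2)-o(n).$$

The augmented indices are conditionally independent given $X$. Therefore

$$I(X;\tilde Z_i,\tilde Z_j|x_j)\le I(X;\tilde Z_i|x_j)+o(n)\le\frac n2\log\frac{1-\theta\rho^2}{1-\theta}+o(n).$$

Every estimate of $x_i$ from $(x_j,u_i,u_j)$ thus has limiting distortion at least

$$\frac{(1-\rho^2)(1-\theta)}{1-\theta\rho^2}=\Big(\frac1{1-\rho^2}+\frac\theta{1-\theta}\Big)^{-1}.$$

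The best linear combination of $x_j$ and $u_i$ already attains this value. Its residual must therefore be orthogonal to $\omega_j$. That residual is a combination of $x_i$, $x_j$ and $\omega_i$, and the coefficient of $\omega_i$ is nonzero because $|\rho|<1$. Hence $\langle\omega_i,\omega_j\rangle=0$.

**The root.** These inner products show that $X$ has a linear estimate from $u_1,\dots,u_p$ with limiting error covariance $(I+B)^{-1}$ per column.

Let $K$ be the limiting error covariance per column of the conditional mean of $X$, given the root index and all the added observations. Every $u_j$ is a function of these data, so $K\preceq(I+B)^{-1}$.

Optimal distortion at the root gives $\operatorname{tr}K\le de^{-2R_1}$. The rate of the root gives $\det K\ge e^{-2dR_1}$. The arithmetic-geometric mean inequality forces $K=e^{-2R_1}I$. Thus $I+B\preceq e^{2R_1}I$, which is (2). ∎
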